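# Ensembles for Exploration: The Price of Omitting Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble agents are often trained with prior functions but without bootstrapping. Dwaracherla et al. (2022) showed that such an agent can misrepresent a posterior, and observed that it incurs extra regret in a small bandit experiment. We determine the order of its regret in linear bandits. Under the best tuning, an infinite ensemble without bootstrapping has Bayesian regret of order $T^{3/5}$ and worst-case regret of order $T^{2/3}$, up to logarithmic factors. With bootstrapping, both are of order $\sqrt T$. The Bayesian gap can be closed without perturbing any data: it suffices to draw each model's weight decay as the reciprocal of a uniform random variable. The worst-case gap cannot be closed in this way. No rule for choosing weight decay and prior scale, even a randomized and data-dependent one, improves the exponent $2/3$.

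## 1 Introduction

An ensemble agent explores by drawing one of its models and acting as if that model were correct. Its exploration therefore depends on why the models disagree. Two common sources of disagreement are *prior functions*, which pull each model toward its own random guess, and *bootstrapping*, which gives each model its own perturbed copy of the data.

Whether the second is needed has been disputed (Nixon et al., 2020). Dwaracherla et al. (2022) compare an agent that uses only prior functions, `ensemble-P`, with one that uses both, `ensemble-BP`. For linear regression with i.i.d. inputs, they show that a tuned prior scale can replace bootstrapping when the design is well conditioned, and that an unbiased `ensemble-P` is far from the posterior otherwise. In a bandit experiment, tuned `ensemble-P` does much better than a greedy agent but worse than `ensemble-BP`. These results do not say whether omitting bootstrapping costs a constant factor in regret, changes the rate, or prevents learning.

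We show that it changes the rate, and we find the exponents. We also consider a larger class, `ensemble-PH`, whose two hyperparameters may differ across models and rounds. Table 1 reports the smallest $\alpha$ for which some agent in each class guarantees regret $\mathrm{poly}(d,\ln T)\,T^\alpha$ over $T$ rounds in dimension $d$.

| agent | weight decay and prior scale | bootstrapping | Bayesian | worst case |
|---|---|---|---|---|
| `ensemble-P` | tuned constants | no | **3/5** | **2/3** |
| `ensemble-PH` | any rule | no | **1/2** | **2/3** |
| `ensemble-BP` | tuned constants | yes | 1/2 | 1/2 |

*Table 1: Regret exponents. The bold entries are established here and the last row is known. The Bayesian column concerns a standard Gaussian prior and an arbitrary fixed action set. The worst-case column allows any sequence of action sets chosen in advance.*

The Bayesian entry in the second row is attained by an agent with no data-dependent randomization. Its analysis rests on a maximal inequality for convex functions (Lemma 5), which may be useful elsewhere.

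Section 2 discusses earlier work and Section 3 defines the agents. Section 4 treats constant hyperparameters, Section 5 treats random weight decay, and Section 6 gives lower bounds for arbitrary rules. Section 7 concludes. All proofs are in the appendices.

## 2 Literature review

Ensemble sampling was introduced by Lu and Van Roy (2017), and randomized prior functions by Osband et al. (2018). Regret bounds for linear bandits were obtained by Qin et al. (2022) and Janz et al. (2024a). Janz et al. (2026) reach $\tilde O(d^{3/2}\sqrt T)$ with $\Theta(d\ln T)$ models, and Hwang and Oh (2026) study smaller ensembles. These analyses, like that of perturbed-history exploration (Kveton et al., 2019), use perturbations whose covariance grows with the Gram matrix of the data. Such perturbations can be moved into the regularizer or a linear term (Antorán et al., 2023; Janz et al., 2024b), but in a linear model this is equivalent to perturbing rewards. None of these results covers the agents studied here.

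Anchored ensembles (Pearce et al., 2018) randomize only the center of the regularizer, and have been analyzed as posterior approximations. The closest theorem to ours is Theorem 1 of Dwaracherla et al. (2022), which bounds a KL-divergence for i.i.d. data and a single weight decay. Wenzel et al. (2020) proposed varying weight decay across an ensemble as an empirical technique in supervised learning. We know of no published regret rates for these agents.

Without bootstrapping, the spread of predictions at an action played $n$ times decays like $1/n$. Simchi-Levi et al. (2022) show that a confidence bonus proportional to $\sqrt{T\ln T}/n$ gives $\tilde O(\sqrt T)$ regret for independent arms. One might therefore expect a large prior scale to suffice. Theorem 2 shows that it does not in linear bandits.

Our proofs borrow the optimism argument of Agrawal and Goyal (2013) and Abeille and Lazaric (2017), and a potential lemma of Carpentier et al. (2020). Abeille et al. (2025) relate regret to the curvature of the optimal value function for smooth action sets. We use curvature on average over the prior, which requires no smoothness. The first step of Lemma 5 adapts the engulfing property of Macbeath regions (Ewald et al., 1970).

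## 3 Preliminaries

In rounds $t=0,\dots,T-1$, with $T\ge3$, the agent selects $X_t$ from a nonempty compact subset $\mathcal X_t$ of the unit ball of $\mathbb R^d$. It observes $Y_{t+1}=\theta_*^\top X_t+W_{t+1}$, where the $W_{t+1}$ are i.i.d. $N(0,1)$. The action sets are fixed in advance, and $\mathcal D_t$ denotes the data gathered before round $t$. Let
$$
\mathrm{regret}(T,\theta)=\sum_{t<T}\mathbb E\Big[\max_{x\in\mathcal X_t}\theta^\top x-\theta^\top X_t\ \Big|\ \theta_*=\theta\Big].
$$
The *worst-case regret* is the supremum of this quantity over $\|\theta\|\le1$. When all the action sets coincide, the *Bayesian regret* is its mean over $\theta\sim N(0,I)$.

As in the bandit experiment of Dwaracherla et al. (2022), ensembles are infinite, so each round uses a fresh model. Without bootstrapping, this model is
$$
\hat\theta_t=\arg\min_\theta\ \sum_{k<t}\frac{\nu(X_k)}2\big(\theta^\top X_k-Y_{k+1}\big)^2+\frac{\lambda_t}2\|\theta-\rho_tG_t\|^2, \tag{1}
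$$
where the $G_t$ are i.i.d. $N(0,I)$. Here $\lambda_t>0$ is the weight decay, $\rho_t\ge0$ is the prior scale, and the *anchor* $\rho_tG_t$ represents the prior function. The agent plays a maximizer of $\hat\theta_t^\top x$ over $\mathcal X_t$, breaking ties by a fixed measurable rule. The weight function is $\nu\equiv1$ except in Theorem 2(a).

- `ensemble-P` uses constants $(\lambda,\rho)$, which may depend on $d$ and $T$.
- `ensemble-PH` chooses $(\lambda_t,\rho_t)$ by any rule before $G_t$ is drawn. The rule may use $T$, the action sets, the history and independent randomness.
- `ensemble-BP` uses constants and also adds Gaussian noise to each $Y_{k+1}$ in (1).

With suitable parameters, `ensemble-BP` is Thompson sampling. Its Bayesian regret is $\tilde O(d\sqrt T)$ (Russo and Van Roy, 2014). With inflated perturbations, its worst-case regret is $\tilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal, 2013). No agent beats $\sqrt T$ under either criterion, since with actions $\pm T^{-1/2}e_1$ the sign of $\theta_{*,1}$ remains uncertain throughout.

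We write $c,C$ for positive absolute constants and $\Phi$ for the standard normal distribution function. The notation $\tilde O$ hides powers of $\ln(dT)$. We set
$$
\beta=\sqrt{(d+2)\ln T},\qquad A_t=\sum_{k<t}X_kX_k^\top,\qquad V_t=A_t+I,
$$
$$
\xi_t=\sum_{k<t}X_kW_{k+1},\qquad M_{t,\lambda}=\lambda(A_t+\lambda I)^{-1}.
$$
The solution of (1) is then
$$
\hat\theta_t=\theta_*+(A_t+\lambda_tI)^{-1}\xi_t+M_{t,\lambda_t}(\rho_tG_t-\theta_*). \tag{2}
$$

## 4 Regret with prior functions alone

Prior functions alone give sublinear regret on every action set.

**Theorem 1.** *For `ensemble-P`:*

*(a) With $\rho=1$ and $\lambda=T^{1/3}(\ln T)^{2/3}$, the worst-case regret is at most $CdT^{2/3}(\ln T)^{1/3}$ for every sequence of action sets.*

*(b) With $\rho=2\beta$ and $\lambda=d^{2/5}T^{1/5}$, the Bayesian regret is $\tilde O(d^{17/10}T^{3/5})$ for every fixed action set.*

Neither exponent can be improved, even if the weight function is tuned as well.

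**Theorem 2.** *Let $d\ge2$ and let $T$ exceed an absolute constant.*

*(a) For every positive function $\nu$ and all $\lambda>0$, $\rho\ge0$, there is a fixed set of two actions on which `ensemble-P` has worst-case regret at least $cT^{2/3}(\ln T)^{-1/6}$. There is also one on which it has Bayesian regret at least $cT^{3/5}(\ln T)^{-1/5}$.*

*(b) If $\nu\equiv1$, each bound holds simultaneously for all $(\lambda,\rho)$ on a set of three actions that depends only on $T$.*

The proofs are in Appendices A and B. The exponents come from two opposing failures, both governed by $s=\lambda\rho$.

After $n$ plays of a unit action, the models disagree by about $s/n$, while the estimation error is about $1/\sqrt n$. Exploration can thus stop at precision $1/s$. This costs $T/s$ in the worst case. It costs $T/s^2$ under the prior, because a gap that small has probability about $1/s$.

On the other hand, two actions at distance $\sqrt{s/T}$ never produce enough data to overcome the anchor. The agent keeps choosing between them at random, which costs $\sqrt{sT}$. Balancing this against the first cost gives $T^{2/3}$ and $T^{3/5}$.

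The noise is homoscedastic in all of these examples. In part (a), every nonzero action also has unit length.

## 5 Benefits of random weight decay

For fixed $\lambda$ and $\rho=1$, the anchor contributes covariance $M_{t,\lambda}^2$ to (2). Its eigenvalues decay like the inverse squares of those of $A_t$, whereas the posterior covariance is $V_t^{-1}$. This mismatch drives the KL lower bound of Dwaracherla et al. (2022). Exactly one distribution of weight decays removes it.

**Proposition 1.** *Let $\lambda$ be a positive random variable. Then $\mathbb E[\lambda^2(A+\lambda I)^{-2}]=(A+I)^{-1}$ for every positive semi-definite $A$ if and only if $1/\lambda$ is uniform on $(0,1)$.*

The resulting agent is far from Thompson sampling. The mean of (2) also moves with $\lambda$, and most models are almost greedy while a few deviate a great deal. In particular, there is no constant lower bound on the probability of optimism. Nevertheless, with an inflated prior scale, its Bayesian regret has the optimal exponent.

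**Theorem 3.** *Let $J=\lfloor\log_2T\rfloor+1$ and $\rho_t=48J\beta$, and let the $1/\lambda_t$ be i.i.d. uniform on $(0,1)$. For every fixed action set, the Bayesian regret is $\tilde O(d^{13/2}\sqrt T)$.*

Appendix C proves both results. The idea behind Theorem 3 is as follows. Models with $\lambda\approx u$ explore the directions in which $V_t$ has eigenvalues near $u$. Their total cost is small, and this forces the optimal value, as a function of $\theta$, to be nearly affine along those directions at distances of order one. The estimation error in those directions has size about $u^{-1/2}$. Convexity alone then reduces its cost by a factor $u^{-1/2}$, which is not enough. Lemma 5 improves the factor to $u^{-1}$ on average over the prior. It does so uniformly over directions, which is needed because the directions depend on $\theta_*$ through the data.

## 6 When bootstrapping is necessary

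The average over the prior is essential in Theorem 3.

**Theorem 4.** *Let $T$ exceed an absolute constant. In each part below there is a single problem, with $\|\theta\|\le1$, on which the bound holds for every `ensemble-PH` agent, even one whose rule knows $\theta$.*

*(a) With $d=2$ and a fixed set of three actions, $\mathrm{regret}(T,\theta)\ge cT^{3/5}$.*

*(b) With $d\le(\ln T)^3$ and an action set that changes twice, $\mathrm{regret}(T,\theta)\ge cT^{2/3}(\ln T)^{-10}$.*

The proof is in Appendix D. In both problems the best action is unlucky in its early rewards. Anchors strong enough to make the agent reconsider it also attract the agent to other, costly actions. In part (b) there are such decoys at every scale, and they outbid the best action until one of them has incurred large regret.

Since the rule may know $\theta$, these bounds do not reflect a difficulty in tuning. They arise because two scalars cannot direct exploration to where it is needed, which reward perturbations do automatically. Theorems 1–4, together with the facts recalled in Section 3, give Table 1.

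## 7 Conclusion

Omitting bootstrapping from a tuned ensemble raises the regret exponent from $1/2$ to $3/5$ under a Gaussian prior, and to $2/3$ in the worst case. Random weight decay removes the first loss. No choice of weight decay and prior scale removes the second.

Our results concern infinite ensembles of linear models with isotropic regularizers and anchors. We have not optimized the powers of $d$ and $\ln T$. One exponent remains open: if the action set never changes, the best worst-case exponent of `ensemble-PH` lies between $3/5$ and $2/3$.

# Appendices

## A Upper bounds for `ensemble-P`

For the action set $\mathcal X$ of the current round, define
$$
h(\theta)=\max_{x\in\mathcal X}\theta^\top x,\qquad \Delta_\theta(x)=h(\theta)-\theta^\top x,\qquad Q_\theta(z)=h(\theta+z)+h(\theta-z)-2h(\theta).
$$
The function $Q_\theta$ is convex, even and zero at the origin, so $Q_\theta(rz)\le rQ_\theta(z)$ for $r\in[0,1]$. Let $x_\theta$ be optimal for $\theta$ and put $D_\theta(z)=h(\theta+z)-h(\theta)-z^\top x_\theta$. Then $D_\theta$ is convex, $0\le D_\theta\le Q_\theta$, and
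$$
Q_{\theta+z}(b)=D_\theta(z+b)+D_\theta(z-b)-2D_\theta(z). \tag{3}
$$

Theorem 1 of Abbasi-Yadkori et al. (2011) gives $\|\xi_t\|^2_{V_t^{-1}}\le\ln\det V_t+2\ln(1/\delta)$ with probability at least $1-\delta$, for each value of $\theta_*$. The eigenvalues of $V_t$ lie in $[1,T]$. Hence the event $\mathcal E_t=\{\|\xi_t\|_{V_t^{-1}}\le\beta\}$ fails with probability at most $1/T$. Rounds in which it fails contribute at most $2\|\theta\|$ to $\mathrm{regret}(T,\theta)$.

If $\rho\ge2\beta$, then $\rho\ge\sqrt d+2\sqrt{\ln T}$, and Gaussian concentration gives $\mathbb P(\|\theta_*\|>\rho)\le T^{-2}$. By Cauchy–Schwarz, this event contributes at most $2\sqrt d$ to the Bayesian regret. In all the upper bounds we may therefore work with $\theta_*=\theta$ satisfying $\rho\ge\max(1,\|\theta\|)$.

### A.1 Four lemmas

The first lemma separates the noise that the anchor can absorb from the noise that it cannot.

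**Lemma 1.** *On $\mathcal E_t$, if $\lambda_t=\lambda\ge1$, then $\hat\theta_t=\theta+b+\rho M_{t,\lambda}(G_t+a)$. Here $a$ and $b$ depend only on $(\theta,\mathcal D_t,\lambda)$ and satisfy*
$$
\|a\|\le2,\qquad\|b\|_{V_t}\le\beta,\qquad\|b\|\le\beta^2/\lambda.
$$

*Proof.* Let $\xi'$ be the projection of $\xi_t$ onto the eigenspaces of $V_t$ with eigenvalue at most $\lambda^2/\beta^2$, and let $\xi''=\xi_t-\xi'$. Then $\|\xi'\|\le\lambda$. In (2), take $a=(\xi'/\lambda-\theta)/\rho$ and $b=(A_t+\lambda I)^{-1}\xi''$. Since $\lambda\ge1$, we have $\|b\|_{V_t}\le\|\xi''\|_{V_t^{-1}}\le\beta$. Since $b$ lies in the remaining eigenspaces, $\|b\|\le(\beta/\lambda)\|b\|_{V_t}$. ∎

**Lemma 2.** *Let $B$ be symmetric, $\phi\in\mathbb R^d$, $\|a\|\le2$ and $G\sim N(0,I)$. Let $X$ be optimal for $\phi+B(G+a)$. Put $q=C_0(d\,\mathbb E\|BX\|^2)^{1/2}$ with $C_0=3\sqrt5/\Phi(-3)$. Then*
$$
\mathbb E\Delta_\phi(X)\le q,\qquad\text{and}\qquad\|Bx\|\le\Delta_\phi(x)+q\quad\text{for all }x\in\mathcal X.
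$$

*Proof.* Let $Z=h(\phi+B(G+a))-h(\phi)$. For every $x$ we have $Z\ge x^\top B(G+a)-\Delta_\phi(x)$, with equality at $x=X$. Since $\mathbb E\|G+a\|^2\le5d$,
$$
\mathbb EZ^+\le\mathbb E\big[\|BX\|\,\|G+a\|\big]\le\Phi(-3)\,q/3.
$$
For fixed $x$, the event $x^\top BG\ge3\|Bx\|$ has probability at least $\Phi(-3)$, and on it $Z\ge\|Bx\|-\Delta_\phi(x)$. Thus $\|Bx\|\le\Delta_\phi(x)+q/3$.

Taking $x=x_\phi$ gives $\mathbb EZ\ge x_\phi^\top Ba\ge-2q/3$. Therefore $\mathbb E\Delta_\phi(X)=\mathbb E[X^\top B(G+a)]-\mathbb EZ\le q$. ∎

We apply Lemma 2 on $\mathcal E_t$ with $\phi=\theta+b$ and $B=\rho M_{t,\lambda}$. The corresponding value of $q$, which is also defined off $\mathcal E_t$, is
$$
q_{t,\lambda}=C_0\rho\Big(d\,\mathbb E\big[\|M_{t,\lambda}X_t\|^2\mid\mathcal D_t,\lambda_t=\lambda\big]\Big)^{1/2}\le C_0\rho\sqrt d.
$$

The next lemma is, up to a constant, the case $p=2$ of the potential bound of Carpentier et al. (2020).

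**Lemma 3.** *For $u\ge1$ and any sequence of actions, $\sum_{t<T}\|M_{t,u}X_t\|^2\le2du$.*

*Proof.* Put $U_t=A_t+uI$. The Sherman–Morrison formula gives
$$
\operatorname{tr}U_t^{-1}-\operatorname{tr}U_{t+1}^{-1}=\frac{\|U_t^{-1}X_t\|^2}{1+X_t^\top U_t^{-1}X_t}\ge\tfrac12\|U_t^{-1}X_t\|^2.
$$
Sum over $t$, use $\operatorname{tr}U_0^{-1}=d/u$, and multiply by $2u^2$. ∎

**Lemma 4.** *For all $\theta,b$ and $x\in\mathcal X$,*
$$
\Delta_\theta(x)\le2\Delta_{\theta+b}(x)+Q_\theta(2b),\qquad\Delta_{\theta+b}(x)\le2\Delta_\theta(x)+Q_\theta(b). \tag{4}
$$
*Moreover, if $\theta\sim N(0,I)$, then $\mathbb E\max_{\|z\|\le r}Q_\theta(z)\le7\sqrt d\,r^2$.*

*Proof.* We have $\Delta_{\theta+b}+\Delta_{\theta-b}-2\Delta_\theta=Q_\theta(b)$, which gives the second inequality. The same identity at $\theta+b$ gives the first, because $Q_{\theta+b}(b)\le D_\theta(2b)\le Q_\theta(2b)$ by (3).

Next, $Q_\theta(z)=\max_{x,x'}[z^\top(x-x')-\Delta_\theta(x)-\Delta_\theta(x')]$. Let the pair $x,x'$ attain the maximum over $\|z\|\le r$, and let $G\sim N(0,I)$ be independent of $\theta$. Given $\theta$, with probability at least $\Phi(-1)>1/7$ we have $G^\top(x-x')\ge\|x-x'\|$, and then $Q_\theta(rG)\ge\max_{\|z\|\le r}Q_\theta(z)$. Finally $Q_\theta\ge0$, and by homogeneity of $h$,
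$$
\mathbb EQ_\theta(rG)=2\big(\sqrt{1+r^2}-1\big)\mathbb Eh(\theta)\le r^2\sqrt d.\qquad∎
$$

### A.2 Proof of Theorem 1

Lemma 3 and Cauchy–Schwarz give $\mathbb E\sum_tq_{t,\lambda}\le C\rho d\sqrt{\lambda T}$ for each $\theta$.

For (a), use $\Delta_\theta\le\Delta_{\theta+b}+2\|b\|$ with Lemmas 1 and 2 to obtain
$$
\mathrm{regret}(T,\theta)\le Cd\sqrt{\lambda T}+2\beta^2T/\lambda+2.
$$

For (b), use the first inequality of (4) instead. For $\|\theta\|\le\rho$,
$$
\mathrm{regret}(T,\theta)\le C\rho d\sqrt{\lambda T}+T\max_{\|z\|\le2\beta^2/\lambda}Q_\theta(z)+2\rho.
$$
By Lemma 4, the Bayesian regret is at most $C\beta d\sqrt{\lambda T}+C\sqrt d\,\beta^4T/\lambda^2$. Substituting the stated values of $\lambda$ proves both parts. ∎

## B Proof of Theorem 2

Let $s=\lambda\rho$ and $L=\sqrt{2\ln T}$. Take $\kappa=(T/L^2)^{1/3}$ for the worst-case bound and $\kappa=(T/L^4)^{1/5}$ for the Bayesian bound. Put $n=\lceil\kappa^2L^2\rceil$ and $\epsilon=\sqrt{\kappa/T}$. For large $T$ we have $n\le T/2$, $\epsilon\le1/2$ and $\kappa\ge36$. It suffices to prove the respective bounds
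$$
c\min\Big\{\frac T{\kappa L},\sqrt{\kappa T}\Big\}\qquad\text{and}\qquad c\min\Big\{\frac T{\kappa^2L^2},\sqrt{\kappa T}\Big\}.
$$
Each set of parameters used below meets the unit ball.

**Part (a), case 1: some unit vector $x$ has $s\le\kappa\nu(x)$.** Take $\mathcal X=\{0,x\}$ and suppose $\theta^\top x\in[1/(2\sqrt n),1/\sqrt n]$. This has prior probability at least $c/(\kappa L)$.

Draw the successive rewards of $x$ in advance, and let $S_k$ be their partial sums. After $k$ plays of $x$,
$$
x^\top\hat\theta_t=\frac{\nu(x)S_k+s\,x^\top G_t}{\nu(x)k+\lambda}.
$$
With probability at least $\Phi(-2)$ we have $S_n<-\sqrt n$. Independently, with probability at least $1-T\Phi(-L)\ge1/2$, we have $x^\top G_t\le L$ for all $t$. When both occur, the numerator is negative at $k=n$, so $x$ is played at most $n$ times. Hence $\mathrm{regret}(T,\theta)\ge cT/(\kappa L)$.

**Part (a), case 2: every unit vector $x$ has $s>\kappa\nu(x)$.** Multiplying $\nu$ and $\lambda$ by a common constant leaves the agent unchanged. We may thus assume that $s=\kappa$ and that $\nu\le1$ on the unit sphere.

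Take the actions $x_\pm=\sqrt{1-\epsilon^2}\,e_1\pm\epsilon e_2$, orienting $e_2$ so that $\nu(x_+)\ge\nu(x_-)$. Suppose $\theta_1\le0$ and $\theta_2\in[1/2,1]$, which has constant prior probability. Each play of $x_-$ costs at least $\epsilon$.

Fix a round and drop its index. Let $A$ and $\xi$ be the $\nu$-weighted versions of $A_t$ and $\xi_t$, and put $\alpha=A_{12}/(A_{11}+\lambda)$. Then $|\alpha|\le2\epsilon$. Eliminating the first coordinate from $(A+\lambda I)\hat\theta=A\theta+\xi+\kappa G$ shows that $\hat\theta_2$ has the sign of
$$
\lambda\alpha\theta_1+(A_{22}-\alpha A_{12})\theta_2+(\xi_2-\alpha\xi_1)+\kappa(G_2-\alpha G_1).
$$
Let $n_\pm$ be the current play counts. The four terms behave as follows.

- If $n_+\ge n_-$, then $\alpha\ge0$ and the first term is nonpositive.
- The second term is at most $A_{22}\le\epsilon^2T=\kappa$.
- The third has expected absolute value at most $3\epsilon\sqrt T=3\sqrt\kappa$, so it exceeds $\kappa$ with probability at most $1/2$.
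- Given the history, the fourth is centered normal with standard deviation at least $\kappa$.

Therefore
$$
\mathbb P(X_t=x_-)\ge\Phi(-2)\big(\tfrac12-\mathbb P(n_->n_+)\big).
$$
Let $N$ be the expected total number of plays of $x_-$. For $t\ge T/2$, Markov's inequality gives $\mathbb P(n_->n_+)\le4N/T$. So either $N>T/16$ or $N\ge\lfloor T/2\rfloor\Phi(-2)/4$. In both cases $\mathrm{regret}(T,\theta)\ge c\epsilon T=c\sqrt{\kappa T}$.

**Part (b).** Take $\mathcal X=\{0,e_1,\epsilon e_2\}$, so that $A_t$ is diagonal. If $s\le\kappa$, the argument of case 1 applies with $x=e_1$ and the added condition $\theta_2\le0$.

If $s>\kappa$, suppose $\theta_1,\theta_2\in[-0.7,-0.5]$. Every nonzero action then costs at least $\epsilon/2$. The coordinate $\hat\theta_2$ has the sign of $A_{22}\theta_2+\xi_2+sG_2$, and $\mathbb E|A_{22}\theta_2+\xi_2|\le2\kappa$. In each round, $\hat\theta_2>0$ with probability at least $\Phi(-4)/2$, and then a nonzero action is played. Again the regret is at least $c\sqrt{\kappa T}$. ∎

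## C Random weight decay

### C.1 Proof of Proposition 1

By diagonalization, the identity says that $\mathbb E[\lambda^2/(a+\lambda)^2]=1/(a+1)$ for all $a\ge0$. If $1/\lambda$ is uniform, then $\lambda$ has density $\lambda^{-2}$ on $[1,\infty)$, and $\int_1^\infty(a+\lambda)^{-2}d\lambda=1/(a+1)$. Conversely,
$$
\mathbb E\frac{\lambda^2}{(a+\lambda)^2}=\int_0^\infty e^{-ay}\,y\,\mathbb E[\lambda^2e^{-\lambda y}]\,dy.
$$
Uniqueness of Laplace transforms, applied twice, shows that the left side determines the law of $\lambda$. ∎

### C.2 A maximal inequality

The following lemma uses only the convexity of $h$.

**Lemma 5.** *For $R,\ell>0$ and $r\in(0,1]$, define*
$$
K(\theta)=\{\omega:\|\omega\|\le R,\ Q_\theta(\omega)\le\ell\},\qquad F_{\ell,r}(\theta)=\max_{\omega\in K(\theta)}Q_\theta(r\omega).
$$
*If $\theta\sim N(0,I)$, then $\mathbb EF_{\ell,r}(\theta)\le Cd^4(d+R)\,r^2\ell$.*

*Proof.* Write $F=F_{\ell,r}$. Since $F\le r\ell$, we may assume $r\le1/(8d)$. Each $K(\theta)$ is a symmetric convex body. The graph of $K$ is closed, so $F$ and the volume $|K(\theta)|$ are measurable. Put
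$$
\eta=\frac1{8(d+R)},\qquad\alpha=1-2\eta,\qquad P(\theta)=\alpha\eta K(\theta).
$$

*Step 1: the bodies vary slowly.* Let $z\in\eta K(\theta)$ and $\omega\in K(\theta)$. By (3) and the convexity of $D_\theta$,
$$
Q_{\theta+z}(\alpha\omega)\le D_\theta(z+\alpha\omega)+D_\theta(z-\alpha\omega)\le2\eta D_\theta(z/\eta)+\alpha Q_\theta(\omega)\le\ell.
$$
Thus $\alpha K(\theta)\subset K(\theta+z)$. If moreover $z\in P(\theta)$, then $-z\in\eta K(\theta+z)$, so the same argument applies with the two points exchanged. Hence
$$
\alpha K(\theta)\subset K(\theta+z)\subset\alpha^{-1}K(\theta)\qquad\text{for }z\in P(\theta). \tag{5}
$$

*Step 2: a local average.* Fix $\theta$ and abbreviate $K=K(\theta)$ and $P=P(\theta)$. Let $\tau=2dr\le1/4$, take $a\in K$, and put $f(z)=D_\theta(z+\tau a)-D_\theta(z)$.

For $z\in K/2$, the function $y\mapsto D_\theta(z+ya)$ is convex on $[-1/2,1/2]$ with values in $[0,\ell]$. So $|f|\le2\tau\ell$ on $K/2$, a set that contains both $P$ and $P-\tau a$.

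With $\delta=\tau/(\alpha\eta)$, the symmetric difference of $P$ and $P-\tau a$ has volume at most $2d\delta|P|$. This is trivial if $\delta>1$, and otherwise holds because both sets contain $(1-\delta)P$. By (3),
$$
\int_PQ_{\theta+z}(\tau a)\,dz=\int_Pf-\int_{P-\tau a}f\le\frac{4d\tau^2\ell}{\alpha\eta}\,|P|.
$$

Choose $a_1,\dots,a_d\in K$ maximizing $|\det(a_1,\dots,a_d)|$. By Cramer's rule, $K\subset d\operatorname{conv}\{\pm a_i\}$. For $z\in P$, (5) gives $K(\theta+z)\subset2K$. Since $Q_{\theta+z}$ is convex, even and nonnegative, $F(\theta+z)\le\sum_iQ_{\theta+z}(\tau a_i)$. Therefore
$$
\frac1{|P(\theta)|}\int_{P(\theta)}F(\theta+z)\,dz\le Cd^4(d+R)\,r^2\ell. \tag{6}
$$

*Step 3: the Gaussian average.* Integrate (6) against the standard Gaussian density $\varphi$. The left side becomes $\int F(y)k(y)\,dy$, where
$$
k(y)=\int\frac{\mathbf 1\{y-\theta\in P(\theta)\}}{|P(\theta)|}\,\varphi(\theta)\,d\theta.
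$$
If $\theta\in y+\alpha P(y)$, then (5) gives $\alpha P(y)\subset P(\theta)\subset\alpha^{-1}P(y)$. In particular the indicator equals one, and so
$$
k(y)\ge\frac{\alpha^{2d}}{|\alpha P(y)|}\int_{\alpha P(y)}\varphi(y+z)\,dz\ge\alpha^{2d}e^{-\eta^2R^2/2}\varphi(y)\ge\frac{\varphi(y)}3.
$$
The second inequality uses the symmetry of $P(y)$ and $\varphi(y+z)+\varphi(y-z)\ge2e^{-\|z\|^2/2}\varphi(y)$. The lemma follows. ∎

### C.3 Proof of Theorem 3

Fix $\theta$ with $\|\theta\|\le\rho$. Until the last paragraph, expectations are conditional on $\theta_*=\theta$. Put $R=\rho/6=8J\beta$ and $\mathcal U=\{1,2,4,\dots,2^{J-1}\}$. For $u\in\mathcal U$, define
$$
\bar q_{t,u}=\mathbb E\big[q_{t,\lambda_t}\mid\mathcal D_t,\ \lambda_t\in[u,2u)\big],\qquad m_t=\sum_{u\in\mathcal U}\frac{\bar q_{t,u}}u,\qquad g_t=\max_{\|z\|_{V_t}\le2\beta}Q_\theta(z).
$$

*Step 1: reduction to $g_t$.* We have $\mathbb P(\lambda_t\in[u,2u))=1/(2u)$, and $\|M_{t,\lambda}x\|$ is nondecreasing in $\lambda$. Hence
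$$
\bar q_{t,u}^{\,2}\le2uC_0^2\rho^2d\;\mathbb E\big[\|M_{t,2u}X_t\|^2\mid\mathcal D_t\big].
$$
Lemma 3 and Cauchy–Schwarz give $\mathbb E\sum_t\bar q_{t,u}\le C\rho du\sqrt T$, and so
$$
\mathbb E\sum_tm_t\le CJ\rho d\sqrt T. \tag{7}
$$
Also $\mathbb P(\lambda_t\ge2^J)\le1/T$. On $\mathcal E_t$, Lemmas 1 and 2 and the first inequality of (4) yield
$$
\mathbb E[\Delta_\theta(X_t)\mid\mathcal D_t]\le m_t+g_t+2\rho/T. \tag{8}
$$

*Step 2: $h$ is nearly affine along each group of eigenspaces.* Work on $\mathcal E_t$. Let $\mathcal S_u$ be the span of the eigenvectors of $V_t$ with eigenvalues in $[u,2u)$. These $J$ subspaces form an orthogonal decomposition of $\mathbb R^d$.

Choose $\lambda\in[u,2u)$ with $q_{t,\lambda}\le\bar q_{t,u}$. Lemmas 1 and 2 and the second inequality of (4) give
$$
\rho\|M_{t,\lambda}x\|\le2\Delta_\theta(x)+g_t+\bar q_{t,u}\qquad\text{for all }x\in\mathcal X.
$$
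If $\omega\in\mathcal S_u$ and $\|\omega\|\le R$, then $\|M_{t,\lambda}^{-1}\omega\|\le3R=\rho/2$. Thus $|\omega^\top x|-\Delta_\theta(x)\le(g_t+\bar q_{t,u})/2$ for all $x$. Since $h(\theta\pm\omega)-h(\theta)=\max_x[\pm\omega^\top x-\Delta_\theta(x)]$, it follows that
$$
Q_\theta(\omega)\le g_t+\bar q_{t,u}. \tag{9}
$$

*Step 3: bounding $g_t$.* Let $z$ attain $g_t$, and write $z=\sum_uz_u$ with $z_u\in\mathcal S_u$. By convexity, $g_t\le Q_\theta(Jz_u)$ for some $u$. Since $\|z_u\|\le2\beta/\sqrt u$, we can write $Jz_u=r_u\omega$ with $r_u=1/(4\sqrt u)$, $\omega\in\mathcal S_u$ and $\|\omega\|\le R$.

By (9), $g_t\le r_uQ_\theta(\omega)\le(g_t+\bar q_{t,u})/4$. Hence $g_t\le\bar q_{t,u}$, and (9) then gives $Q_\theta(\omega)\le2\bar q_{t,u}$.

Let $\mathcal L$ consist of the numbers $2^i/T$, for integers $i\ge0$, that are at most $4C_0\rho\sqrt d$. Define
$$
H(\theta)=\max_{u\in\mathcal U,\ \ell\in\mathcal L}\frac{F_{\ell,r_u}(\theta)}{r_u^2\,\ell}.
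$$
Some $\ell\in\mathcal L$ satisfies $2\bar q_{t,u}\le\ell\le4\bar q_{t,u}+1/T$. For this $\ell$,
$$
g_t\le F_{\ell,r_u}(\theta)\le H(\theta)\,r_u^2\,\ell\le H(\theta)\,(m_t+1/T). \tag{10}
$$

*Step 4: summation.* The quantity $H(\theta)$ depends on neither $t$ nor the data. Combining (7), (8) and (10), and adding the rounds in which $\mathcal E_t$ fails, gives
$$
\mathrm{regret}(T,\theta)\le C\big(1+H(\theta)\big)J\rho d\sqrt T.
$$

Finally, Lemma 5 gives $\mathbb EH(\theta_*)\le CJ|\mathcal L|\,d^4(d+R)=\tilde O(d^5)$ under the prior. Since $\rho=\tilde O(\sqrt d)$, the theorem follows. ∎

## D Proof of Theorem 4

Within a given round we drop the time index, write $s=\lambda\rho$, and use subscripts for coordinates.

### D.1 Part (a)

Let $n=\lceil T^{4/5}\rceil$ and $\epsilon=n^{-1/4}$. Take $\mathcal X=\{0,e_1,\epsilon e_2\}$ and $\theta=(n^{-1/2},-1/2)$. Draw the rewards of $e_1$ and $\epsilon e_2$ in advance, with partial sums $S_k$ and $S'_k$. Consider the event
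$$
S_k<-\sqrt n\ \text{ for }n\le k\le2n,\qquad\epsilon S'_k\ge-\sqrt n\ \text{ for }k\le n.
$$
The first condition holds if the noise in $S_n$ is below $-5\sqrt n$ and moves by at most $2\sqrt n$ during the next $n$ steps. By Kolmogorov's inequality, this has probability at least $\frac34\Phi(-5)$. The second condition is independent of the first. Its drift is at least $-\sqrt n/2$, so it fails with probability at most $4\epsilon^2$. The event thus has probability at least $c$. Condition on any reward sequences in it. The anchors remain i.i.d. Gaussian.

Call a round *active* if $e_1$ has been played at least $n$ but fewer than $2n$ times, and $\epsilon e_2$ fewer than $n$ times. The coordinates of $\hat\theta$ have the signs of $S+sG_1$ and $\epsilon S'+sG_2$, where $S$ and $S'$ are the current sums. In an active round, $e_1$ is played only if $sG_1>\sqrt n$. The action $\epsilon e_2$ is played whenever $sG_2>\sqrt n$ and $G_1\le0$. Given the history and $s$, the second action is therefore at least half as likely as the first.

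Let $n_1,n_2$ be the final play counts, and let $N$ count the plays of $e_1$ in active rounds. We have shown that $\mathbb EN\le2\mathbb En_2$. If $n_1\ge2n$ and $n_2<n$, then $N=n$. Consequently
$$
1\le\mathbb P(n_1<2n)+\frac{\mathbb En_2+\mathbb EN}n\le\mathbb P(n_1<2n)+\frac{3\,\mathbb En_2}n.
$$
One of the last two terms is at least $1/2$. The conditional regret is thus at least $\min\{(T-2n)/(2\sqrt n),\ \epsilon n/12\}\ge cT^{3/5}$. ∎

### D.2 Part (b)

*The problem.* Put
$$
L=\ln T,\qquad\eta=L^{-3},\qquad\gamma=L^{-2},\qquad n=\lceil T^{2/3}L^{-2}\rceil,\qquad v=\eta^2n\sim T^{2/3}L^{-8}.
$$
The *scales* are $1/2,1/4,\dots,\epsilon_{\min}$, where $\epsilon_{\min}$ is the largest power of two not exceeding $1/(6L\sqrt v)$. There are at most $L/2$ of them.

Index the coordinates by $0,1,\dots,d-1$. Each index $i\ge2$ carries a scale $\epsilon_i$, and each scale is carried by $\lceil L^2\rceil$ indices, so $d\le L^3$. The actions and the parameter are
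$$
x^0=\eta e_0,\qquad x^1=\eta e_1,\qquad x^i=\eta e_0+\epsilon_ie_i\quad(i\ge2),
$$
$$
\theta_0=\tfrac12,\qquad\theta_1=\tfrac12+v^{-1/2},\qquad\theta_i=-\gamma\quad(i\ge2).
$$
Then $\|\theta\|\le1$ for large $T$. The first $\lceil T/4\rceil$ rounds offer only $x^0$, and the next $n$ offer only $x^1$. The remaining rounds, at least $T/2$ of them, offer all the actions. Call these rounds *free*.

The action $x^1$ is optimal. In a free round every other action costs at least $\eta/\sqrt v=n^{-1/2}$, and a *decoy* $x^i$, $i\ge2$, costs at least $\gamma\epsilon_i$.

*A good event.* Suppose that:

1. the forced plays of $x^1$ leave $\xi_1\le-2\sqrt v$;
2. in every round, $|\xi_0|\le L\sqrt T$, $|\xi_i|\le\epsilon_iL\sqrt T$ for $i\ge2$, and $\|G\|_\infty\le L$;
3. in every round, each scale has a decoy with $G_i\ge3$.

The first condition has probability $\Phi(-2)$. By sub-Gaussian martingale bounds and a union bound, the others fail with probability at most $4Tde^{-L^2/2}+TL(1-\Phi(-3))^{L^2}=o(1)$.

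Let $n_i$ be the current play count of $x^i$. We claim that on the good event, the first free play of $x^1$ can occur only after some decoy has $n_i\epsilon_i>v$. Given the claim, the regret on this event is at least $\min\{T/(2\sqrt n),\gamma v\}\ge T^{2/3}L^{-10}$, which proves the theorem.

Suppose then that $x^1$ is played in a free round for the first time, while $n_i\epsilon_i\le v$ for all decoys. The $o(\cdot)$ terms below are uniform in $\lambda$, $s$ and the history.

*The estimate of $\theta_0$.* Eliminating the decoy coordinates from $(A+\lambda I)(\hat\theta-\theta)=\xi-\lambda\theta+sG$ gives
$$
(N+\lambda)\big(\hat\theta_0-\tfrac12\big)=-\frac\lambda2+\zeta,\qquad\zeta=\xi_0+sG_0-\sum_{i\ge2}c_i(\xi_i+\lambda\gamma+sG_i), \tag{11}
$$
where
$$
N=\eta^2n_0+\sum_{i\ge2}\frac{\eta^2n_i\lambda}{n_i\epsilon_i^2+\lambda}\ge\frac{\eta^2T}4,\qquad c_i=\frac{\eta n_i\epsilon_i}{n_i\epsilon_i^2+\lambda}\le\min\Big\{\frac1{\epsilon_i},\frac v\lambda\Big\}.
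$$
Our choice of parameters gives $dL^2v^{3/2}/N=O(1/L)$. Put
$$
p=\frac{v+\lambda}{N+\lambda},\qquad\mu=\frac{\lambda N}{N+\lambda},\qquad\text{so that}\qquad p\le\min\Big\{1,\frac{v+\mu}N\Big\}.
$$
The terms of $\zeta$ that do not involve $G$ have total absolute value at most $2dv$, and $2dvp=o(\sqrt v+\mu)$. Also $pc_i\le(v/\epsilon_{\min}+v)/N\le13Lv^{3/2}/N$, so $p\sum_ic_is|G_i|=o(s)$. Hence
$$
p|\zeta|\le sL+o(s+\sqrt v+\mu). \tag{12}
$$

*The advantage of $x^1$.* Since $A_{11}=v$, condition 1 gives $(v+\lambda)(\hat\theta_1-\frac12)\le sL-\sqrt v-\lambda/2$. Subtract $p$ times (11), and use (12) together with $\lambda(1-p)=\mu(1-v/N)$. Because $x^1$ is preferred to $x^0$, for large $T$ we obtain
$$
0\le(v+\lambda)(\hat\theta_1-\hat\theta_0)\le3sL-\frac{\sqrt v}2-\frac\mu3.
$$
Thus $s\ge\sqrt v/(6L)$ and $\mu\le9sL$, and (12) gives $p|\zeta|\le2sL$. Moreover,
$$
\hat\theta^\top(x^1-x^0)\le\frac{3s}{L^2(v+\lambda)}. \tag{13}
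$$

*The advantage of a decoy.* Let $\epsilon$ be the largest scale not exceeding $s/v$. It exists because $s/v\ge\epsilon_{\min}$. Take a decoy $i$ of this scale with $G_i\ge3$. Its normal equation is
$$
(n_i\epsilon^2+\lambda)\hat\theta_i=sG_i+(\xi_i-\gamma n_i\epsilon^2)-\eta n_i\epsilon\big(\hat\theta_0-\tfrac12\big).
$$
The middle term is at least $-\epsilon(L\sqrt T+\gamma v)\ge-\epsilon v\ge-s$. By (11), the subtracted term is at most $\eta v|\zeta|/(N+\lambda)\le\eta p|\zeta|\le s$. The right side is therefore at least $s$, and
$$
\hat\theta^\top(x^i-x^0)=\epsilon\hat\theta_i\ge\frac s{v+\lambda/\epsilon}.
$$

If $\epsilon=1/2$, then $\lambda/\epsilon=2\lambda$. Otherwise $s<v/2$ and $\epsilon>s/(2v)$. In that case $\mu\le9sL<N/2$. Since $\mu\ge\min(\lambda,N)/2$, this forces $\lambda\le2\mu\le18sL$, so $\lambda/\epsilon\le36vL$. In both cases
$$
\hat\theta^\top(x^i-x^0)\ge\frac s{37L(v+\lambda)}.
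$$
For large $T$ this exceeds the bound in (13), so the model strictly prefers $x^i$ to $x^1$. This contradiction proves the claim. ∎
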